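# The Price of Not Knowing the Contamination: Limits of Iterative Training on Mixed Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each generation of a next-token model is fitted to $n$ tokens, a fraction $\alpha$ of them real and the rest sampled from the preceding model. Bakshi and Chakraborty showed that contamination-agnostic maximum likelihood then has limiting risk of order $\min\{1,1/(n\alpha)\}$. We ask whether another training rule can do better when the real fraction is known only within a factor of two and may respond to the current model.

For a vocabulary of two tokens, it cannot. Every rule, however nonlinear or randomized, has worst-case limiting risk of at least this order, for all $n$ and $\alpha$. The proof extends the Hellman–Cover bound for finite memories to a continuous memory that is read through sampling noise.

The conclusion fails as soon as there is a third token, or the real fraction is known precisely. In either case we construct a rule that, for large $n$, replaces the factor $1/\alpha$ by a power of $\log(1/\alpha)$.

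## 1 Introduction

Generative models now write part of the text on which their successors are trained. Without fresh human data this loop degenerates, a phenomenon known as *model collapse* (Shumailov et al., 2024). Fresh data stabilize the loop, but contamination still has a cost. Bakshi and Chakraborty (2026) computed it for a categorical next-token model with target $\theta^*$. With $n$ tokens per generation and real fraction $\alpha$, maximum likelihood has limiting squared error

$$
R_\infty=\frac{1-\|\theta^*\|_2^2}{1+(n-1)\alpha(2-\alpha)}. \tag{1}
$$

Their learner does not know $\alpha$, and (1) remains an upper bound when the real fractions vary but stay above $\alpha$.

For small $\alpha$ and large $n$, this is about $1/(2\alpha)$ times the risk on clean data. One might blame the estimator. Maximum likelihood passes every sampling error on to the next generation, whereas rounding the fit to a grid would erase most of these errors. On the other hand, a rule that ignores small fluctuations also ignores the small signal in the real data. We study whether any rule resolves this conflict. Our contributions are as follows.

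- **A lower bound for all training rules.** With two tokens, and a real fraction in $[\alpha,2\alpha]$ that may depend on the current model, the order of (1) is minimax optimal. No logarithmic factor is lost.
- **A third token changes the answer.** Under the same uncertainty, with at least three tokens and $n$ large, one fixed rule has limiting risk $O(\log^5(1/\alpha)/n)$.
- **So does knowing the fraction.** The same upper bound holds with two tokens if the real fraction is known to polynomial precision. The factor $1/\alpha$ in the lower bound is therefore, up to logarithms, the price of not knowing it.

Section 2 gives the framework and reviews earlier work. Section 3 presents the lower bound and Section 4 the constructions. The main proofs are in the appendices.

## 2 Theoretical Setup

Fix a context and a vocabulary of $K\ge2$ tokens. The target $\theta^*$ and the fitted models $\hat\theta_t$ lie in the simplex $\Delta^{K-1}$.

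**Mixture modeling:** The initial corpus consists of $n$ independent tokens from $\theta^*$. Given the past, corpus $t\ge1$ consists of $n$ independent tokens from

$$
q_t=\alpha_t\theta^*+(1-\alpha_t)\hat\theta_{t-1}.
$$

Let $Y_t$ be its vector of token frequencies. Throughout, $0<\alpha\le1/2$ and $0\le\eta\le1$. The weights are *$(\alpha,\eta)$-admissible* if

$$
\alpha\le\alpha_t\le(1+\eta)\alpha ,
$$

where $\alpha_t$ may depend on the target and on everything up to the release of $\hat\theta_{t-1}$. Thus $\eta$ measures what the learner does not know about the contamination.

Bakshi and Chakraborty (2026, Section 6 and Appendix E) argue that weights should be adaptive, because a poor model contributes less text. They tie the weight to the preceding model's expected error. We allow it to respond to the model actually released.

**Training rules:** A *training rule* is a Markov kernel $f$ from frequency vectors to $\Delta^{K-1}$. Each generation draws $\hat\theta_t\sim f(\cdot\mid Y_t)$ with fresh randomness. As in the source paper, every generation applies the same procedure to its own corpus. The rule may depend on $K,n,\alpha,\eta$, and there is no computational restriction. Access to the order of the tokens would add nothing, since the order is uniform given the counts. Maximum likelihood is the rule $\hat\theta_t=Y_t$.

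Write $R_t=\mathbb E\|\hat\theta_t-\theta^*\|_2^2$ and $R_\infty=\limsup_tR_t$. For a fixed $0<\tau\le1/(2K)$, define

$$
\mathfrak R_K(n,\alpha,\eta)=\inf_f\ \sup_{\min_k\theta^*(k)\ge\tau}\ \sup_{\text{admissible }(\alpha_t)}R_\infty .
$$

Under any admissible weights, maximum likelihood satisfies $R_t\le 1/n+(1-\alpha)^2R_{t-1}$, by the conditional bias–variance decomposition. Hence

$$
\mathfrak R_K(n,\alpha,\eta)\le\min\{2,\,1/(n\alpha)\}. \tag{2}
$$

**Related Work:** Formula (1) is Remark 3.3 of Bakshi and Chakraborty (2026). Wang, Niu and Li (2026) and Turgeman and Tirer (2026) analyze standard learners on pooled real and synthetic data. He, Xu and Cheng (2025) optimize the weighting of the two sources when they can be told apart. Amin et al. (2026) show that empirical risk minimization can be suboptimal on accumulated contaminated data. Wang and Zhang (2026) determine the cost of unknown real fractions in classification, for learners who keep the whole history.

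The closest lower bounds are those of Kanabar and Gastpar (2026), who study categorical estimation with known weights, mainly with all past batches available. For the replacement setting they state a bound whose denominator is $n\alpha^2$ plus an error term (Corollary 4 of the arXiv version). That bound cannot be applied when the preceding model is itself informative. If that model equals the target, the error term vanishes, yet the corpus is clean and the risk is at most $1/n$. Controlling the information inherited through the model is the problem addressed here.

Our approach comes from learning with finite memory. Hellman and Cover (1970) showed that the log-likelihood ratio a time-invariant machine can retain is at most proportional to its number of states. Leighton and Rivest (1986) treated estimation, and Berg, Ordentlich and Shayevitz (2024) survey the area. Our memory is a continuum, and only sampling noise limits it. Polyanskiy and Wu (2016) study how a message dissipates along a chain of noisy relays, with no fresh signal entering along the way. We also use Schweitzer's (1968) perturbation identity for Markov chains. The constructions borrow two classical ideas: restoring a discrete state after each noisy step (von Neumann, 1956), and cancelling known interference at the sender (Tomlinson, 1971).

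## 3 Iteratively Trained Language Models: A Lower Bound

For $K=2$, identify a model with the probability $x\in[0,1]$ that it gives to the first token.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $K=2$, $n\ge1$ and $\eta>0$. For every training rule there are a target $\theta^*\in[1/3,2/3]$ and a function $a:[0,1]\to[\alpha,(1+\eta)\alpha]$ such that, under the weights $\alpha_t=a(\hat\theta_{t-1})$,*

$$
\lim_{t\to\infty}R_t\ \ge\ c\,\min\Big\{\eta^2,\ \frac{\eta}{n\alpha}\Big\}.
$$

*Moreover, $a(x)$ is nondecreasing as $x$ moves away from $\theta^*$ in either direction.*

The hard weights are of the apparently helpful kind: a worse model receives at least as much real data. Combining the theorem with (2) gives the minimax rate.

**Corollary 3.2.** *For all $n$ and $\alpha$, up to absolute constants,*

$$
\mathfrak R_2(n,\alpha,1)\asymp\min\{1,\,1/(n\alpha)\}.
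$$

In particular, if $n\alpha$ stays bounded, every rule has worst-case limiting risk bounded away from zero, however large the corpus.

**Remark 3.3.** The lower bound carries over to every $K$, with the worst case taken over the whole simplex, for two classes of rules.

1. Rules that give no mass to tokens absent from their corpus, such as temperature scaling and top-$k$ truncation. Apply the theorem to targets supported on two tokens.
2. Rules for which the law of the first output coordinate depends only on the first token's count, such as additive smoothing. Apply the theorem to that coordinate.

The proof has two parts. First, we choose the weights so that outside a short window $J$, the law of the next corpus is the same for all targets in a smaller interval. Whatever a rule does outside $J$ then amounts to private randomization. Second, we bound what it can learn inside $J$.

**Proposition 3.4 (Memory of a noisy interval).** *Let a rule take all its values in an interval $J\subset[1/3,2/3]$. Suppose that model $x$ is followed by a $\mathrm{Bin}(n,q_\theta(x))$ count, where $\theta$ ranges over an interval, $q_\theta(x)\in J$, and $\theta\mapsto q_\theta(x)$ is $\alpha$-Lipschitz. Then the stationary laws $\mu_\theta$ of the model satisfy*

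$$
\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le C\,\big(1+\sqrt n\,|J|\big)\cdot\alpha\sqrt n\,|\theta-\theta'|
$$

*for an absolute constant $C$.*

The factor $\alpha\sqrt n|\theta-\theta'|$ is the evidence in one corpus. The factor $1+\sqrt n|J|$ counts the models in $J$ that are one standard deviation apart. So the interval behaves like a Hellman–Cover machine with that many states.

One cannot prove this by simply discretizing $J$. A rule may wait exponentially long for an atypical corpus, and such rare transitions can determine the stationary law. Appendix A controls deviations of all sizes at once.

## 4 Importance of the Vocabulary and of Knowing the Mixture Weight

Both the two-token assumption and the uncertainty in the weights are needed in Theorem 3.1.

**Theorem 4.1.** *Suppose that $n\ge\alpha^{-41}\tau^{-2}$ and that either*

1. *$K\ge3$ and $\eta\le1$, or*
2. *$K=2$ and $\eta\le\alpha^{20}$.*

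*Then, for a constant $C_K$ depending only on $K$,*

$$
\mathfrak R_K(n,\alpha,\eta)\le C_K\,\frac{\log^5(1/\alpha)}{n}.
$$

Thus, with the real fraction known within a factor of two, maximum likelihood is rate-optimal exactly when $K=2$. For $K=2$ and large $n$, polynomial precision in the weight is both necessary and sufficient for a polylogarithmic price. Indeed, by Theorem 3.1 the bound above forces $\eta=O(\alpha\log^5(1/\alpha))$.

Both constructions usually round the corpus to a grid point, which erases sampling noise. Occasionally they start an *audit*: a computation lasting many generations that finds a grid point near the target. An audit needs a counter, and the only place to keep one is the released model.

With three tokens there are two free coordinates. One is compared with the target while the other holds the counter. Holding the counter destroys a coordinate's high digits but preserves its low digits. The coordinates then exchange roles. Each repair needs half the precision of the previous one, and the last needs no counter.

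With two tokens and a known weight, the real data shift every corpus by a predictable amount. The rule overwrites one digit of this shift with its counter and reads the other digit from the next corpus. It then does the reverse.

## 5 Conclusion & Future Directions

For binary predictions, the contamination-agnostic bound of Bakshi and Chakraborty cannot be improved by more than a constant once the mixture weights may respond to the model. With a third token, or precise knowledge of the weights, its dependence on $1/\alpha$ can be improved exponentially.

The lower bound uses weights that depend on the released model. We do not know whether it holds for unknown deterministic sequences. It also uses a fixed rule and a fixed sample size; in finite-memory testing, time-varying rules are known to be more powerful (Cover, 1969). The constructions are existence results. We have not optimized their constants, the power of the logarithm or the required sample size, and finding a practical rule with the same gain remains open.

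## A Proofs & Additional Results in Section 3

In this appendix, $C$ denotes absolute constants.

### A.1 An inequality for binomial averages

Let $P_s$ be the law $\mathrm{Bin}(n,q)$, parametrized by $s=\sqrt n\log\frac q{1-q}$. Thus

$$
P_s(y)=\binom ny e^{sy/\sqrt n-\Lambda(s)},\qquad \Lambda''(s)=q(1-q)\le\tfrac14 .
$$

For $V:\{0,\dots,n\}\to\mathbb R$, put $\operatorname{osc}V=\max V-\min V$ and

$$
W(s)=\mathbb E_sV,\qquad \Gamma(s,v)=\min\{\mathbb E_s(V-v)_+,\ \mathbb E_s(v-V)_+\}.
$$

**Lemma A.1.** *Let $m$ be a probability measure on an interval $S$ of length $D\ge1$. Suppose that $\operatorname{osc}V\le e^{D^2}$ and that $\int\Gamma(s,v)\,m(ds)\le1$ for every $v\in\mathbb R$. Then $\int|W'|\,dm\le CD$.*

*Proof.* Assume $V$ is not constant, and let $p_w(s)=P_s(V>w)$. For a *level* $w\in(\min V,\max V)$, define

$$
\kappa_w=p_w(1-p_w),\qquad \lambda_w=(\log\kappa_w)' ,
$$

with derivatives taken in $s$. For every nonempty event $E$,

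$$
(\log P_s(E))''=\operatorname{Var}_s(y/\sqrt n\mid E)-\Lambda''(s)\ge-\tfrac14 .
$$

Hence $(\log\kappa_w)''\ge-1/2$, and

$$
\kappa_w(s+r)\ge\kappa_w(s)\,e^{\lambda_w(s)r-r^2/4},\qquad \kappa_w(s)\le\tfrac14e^{-\lambda_w(s)^2}. \tag{3}
$$

The second inequality follows from the first with $r=2\lambda_w(s)$. Cauchy–Schwarz gives

$$
p_w(s')^2\le p_w(s)\,e^{\Lambda(2s'-s)-2\Lambda(s')+\Lambda(s)}\le p_w(s)\,e^{(s'-s)^2/4}. \tag{4}
$$

We will also use

$$
\mathbb E_s(V-v)_+=\int_v^\infty p_w(s)\,dw,\qquad \mathbb E_s(v-V)_+=\int_{-\infty}^v(1-p_w(s))\,dw. \tag{5}
$$

At every level, both integrands are at least $\kappa_w(s)$.

Next, $|p_w'|\le2\max\{1,|\lambda_w|\}\kappa_w$. If $|1-2p_w|\ge1/2$, this follows from $\kappa_w'=(1-2p_w)p_w'$. Otherwise $\kappa_w\ge3/16$, while $|p_w'|=|\operatorname{Cov}_s(\mathbf 1_{V>w},y/\sqrt n)|\le1/4$.

Let $L$ range over $16,32,64,\dots$, and set

$$
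U_0(s)=\int_{|\lambda_w(s)|<16}\kappa_w(s)\,dw,\qquad U_L(s)=\int_{L\le|\lambda_w(s)|<2L}\kappa_w(s)\,dw .
$$

Since $W'=\int p_w'\,dw$,

$$
|W'|\le32\,U_0+4\sum_L L\,U_L. \tag{6}
$$

**Step 1: $\int_BU_0\,dm\le C$ for every interval $B$ of length 1.**

Let $U^*=\sup_BU_0$, and choose $s^*\in B$ with $U_0(s^*)\ge U^*/2$. Choose $v$ to split the integral defining $U_0(s^*)$ into equal halves. By (3) and (5), $\Gamma(s,v)\ge e^{-17}U^*/4$ for every $s\in B$. Now integrate against $m$.

**Step 2: $\int_BU_L\,dm\le4$ for every interval $B$ of length $L/4$.**

Let $\mathcal W(s)$ be the set of levels with $L\le|\lambda_w(s)|<2L$ and $p_w(s)\le1/2$. Put $U(s)=\int_{\mathcal W(s)}\kappa_w(s)\,dw$. It suffices to find one $v$ with $U\le2\Gamma(\cdot,v)$ on $B$. The levels with $p_w(s)>1/2$ are then handled by replacing $V$ with $-V$.

Assume $U^*=\sup_BU>0$, and set

$$
v_0=\inf\bigcup_{s\in B}\mathcal W(s),\qquad v=v_0+U^* .
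$$

If $s\in B$ and $w\in\mathcal W(s)$, then $p_w(s)\le\frac12e^{-L^2}$ by (3). By (4), $p_w\le1/2$ on all of $B$. Since $p_w$ decreases in $w$, the same holds for every $w>v_0$. So (5) gives

$$
\mathbb E_s(v-V)_+\ge U^*/2\ge U(s)/2\qquad(s\in B).
$$

For the other side, (3) shows that the levels in $[v_0,v]$ contribute at most $\frac14e^{-L^2}U^*$ to $U(s)$. Therefore

$$
U(s)\le\mathbb E_s(V-v)_++\tfrac14e^{-L^2}U^*. \tag{7}
$$

Choose $s^*\in B$ with $U(s^*)\ge\frac34U^*$. The levels above $v$ contribute at least $U^*/2$ to $U(s^*)$. For these levels and any $s\in B$, (3) gives

$$
\kappa_w(s)\ge e^{-L^2/2-L^2/64}\kappa_w(s^*)\ge e^{-L^2}\kappa_w(s^*).
$$

Hence $\mathbb E_s(V-v)_+\ge\frac12e^{-L^2}U^*$. Substituting in (7) gives $U(s)\le\frac32\mathbb E_s(V-v)_+$, as required.

**Step 3: summing over scales.**

Applying Step 2 everywhere at every scale would lose a factor $\log D$. We avoid this with a Whitney-type counting argument.

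Let $\omega=\int\kappa_w\,dw$ and $\varphi=\log\omega$. Sums of log-convex functions are log-convex. Applying this to $\kappa_w(s)e^{s^2/4}$ gives $\varphi''\ge-1/2$.

Call $L$ *active at $s$* if $U_L(s)\ge e^{-L/4}\omega(s)$. Since $\sum_LLe^{-L/4}<1/2$,

$$
\sum_{L\text{ inactive}}LU_L\le\frac\omega2\le U_0+\sum_{L\text{ active}}U_L .
$$

Thus (6) yields

$$
|W'|\le36\,U_0+8\sum_{L\text{ active}}LU_L. \tag{8}
$$

The first term integrates to at most $CD$ by Step 1. For $L>2D$, (3) gives $U_L\le e^{D^2-L^2}\le e^{-3L^2/4}$, so these scales contribute at most $C$.

For each $L\le2D$, tile the line by intervals $B$ of length $L/4$. Call the pair $(L,B)$ active if $L$ is active at some $s\in B\cap S$. By Step 2 and (8), it remains to prove

$$
\sum_{(L,B)\text{ active}}L\le CD. \tag{9}
$$

Take an active pair and such a point $s$. At least half of $U_L(s)$ comes from levels at which $\lambda_w(s)$ has one sign. If that sign is positive, (3) gives

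$$
\varphi(s+1)-\varphi(s)\ge L-\tfrac L4-\tfrac14-\log2\ge\tfrac L2,
$$

$$
\varphi(s)-\varphi(s-1)\le2L+\tfrac L4+\tfrac14+\log2\le3L .
$$

The negative case is symmetric. In either case, the mean value and intermediate value theorems give $t\in[s-1,s+1]$ with $L/2\le|\varphi'(t)|\le3L$.

The map $\psi(t)=t+\varphi'(t)$ has derivative at least $1/2$, so it is a bijection of $\mathbb R$. The function

$$
u(z)=\varphi'(\psi^{-1}(z))=z-\psi^{-1}(z)
$$

is therefore 1-Lipschitz. Assign to $(L,B)$ the interval of length $L/2$ centered at $\psi(t)$. Every $z$ in this interval satisfies

$$
L/4\le|u(z)|\le4L,\qquad |z-s|\le4L .
$$

For a given $z$, the first condition allows at most 5 values of $L$. For each of them, the second allows at most 34 intervals $B$. All the assigned intervals lie within $8D$ of $S$, so their total length is at most $170\cdot17D$. This proves (9). ∎

### A.2 Proof of Proposition 3.4

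Regard the rule as a kernel $f(dx\mid y)$ on counts. The counts form a finite Markov chain with positive transition probabilities. Its stationary law $\pi_\theta$ is unique and continuous in $\theta$, and $\mu_\theta=\pi_\theta f$.

Let $s_\theta(x)$ be the parameter $s$ corresponding to $q_\theta(x)$. The logit function is 5-Lipschitz on $[1/3,2/3]$. Hence all $s_\theta(x)$ lie in an interval $S$ of length $D=2+5\sqrt n|J|$, and $s_\theta(x)$ is $5\alpha\sqrt n$-Lipschitz in $\theta$.

Fix a measurable $H:J\to[0,1]$ and put $g(\theta)=\int H\,d\mu_\theta$. For a fixed $\theta$, let $V$ solve the Poisson equation of the count chain:

$$
V(y)=\int\big[H(x)-g(\theta)+W(s_\theta(x))\big]\,f(dx\mid y),\qquad W(s)=\mathbb E_sV. \tag{10}
$$

Let $m$ be the law of $s_\theta(x)$ under $\mu_\theta$. We check the two hypotheses of Lemma A.1.

First, (10) implies

$$
|V(y)-v|\le1+\int|W(s_\theta(x))-v|\,f(dx\mid y).
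$$

Average this over $\pi_\theta=\int P_s\,m(ds)$ to obtain

$$
2\int\Gamma(s,v)\,m(ds)=\int\big(\mathbb E_s|V-v|-|W(s)-v|\big)\,m(ds)\le1 .
$$

Second, for $s,s'\in S$ the Hellinger affinity of $P_s$ and $P_{s'}$ equals

$$
\exp\Big(\Lambda\big(\tfrac{s+s'}2\big)-\tfrac{\Lambda(s)+\Lambda(s')}2\Big)\ge e^{-D^2/32}.
$$

Le Cam's inequality gives $1-\mathrm{TV}(P_s,P_{s'})\ge\frac12e^{-D^2/16}$. By (10),

$$
\operatorname{osc}V\le1+\big(1-\tfrac12e^{-D^2/16}\big)\operatorname{osc}V .
$$

So $\operatorname{osc}V\le2e^{D^2/16}\le e^{D^2}$, and Lemma A.1 gives $\int|W'|\,dm\le CD$.

Averaging (10) over $\pi_{\theta'}$ gives the perturbation identity

$$
g(\theta')-g(\theta)=\int\big[W(s_{\theta'}(x))-W(s_\theta(x))\big]\,\mu_{\theta'}(dx).
$$

The function $W$ is smooth, and $\mu_{\theta'}\to\mu_\theta$ in total variation as $\theta'\to\theta$. Therefore

$$
\limsup_{\theta'\to\theta}\frac{|g(\theta')-g(\theta)|}{|\theta'-\theta|}\le5\alpha\sqrt n\int|W'|\,dm\le C\alpha\sqrt n\,D .
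$$

This holds at every $\theta$, so $g$ is Lipschitz with that constant. Taking the supremum over $H$ completes the proof. ∎

### A.3 Proof of Theorem 3.1

Let $\delta^2=c_0\min\{\eta^2,\eta/(n\alpha)\}$, where $c_0\le18^{-2}$ is a small absolute constant. Set

$$
I=[\tfrac12-\delta,\tfrac12+\delta],\qquad J=[\tfrac12-\tfrac{3\delta}\eta,\tfrac12+\tfrac{3\delta}\eta]\subset[\tfrac13,\tfrac23].
$$

For a target $\theta\in I$, let $a_\theta=\alpha$ on $I$, and for $x\notin I$ let

$$
a_\theta(x)=\alpha\max\Big\{1,\ (1+\eta)\frac{\operatorname{dist}(x,I)}{|x-\theta|}\Big\}.
$$

This function has the required range and monotonicity. The next corpus has mean $q_\theta(x)=x+a_\theta(x)(\theta-x)$. For $x$ to the right of $I$,

$$
q_\theta(x)=x-\alpha\max\{x-\theta,\ (1+\eta)\operatorname{dist}(x,I)\},
$$

and the formula on the left is symmetric. Three properties follow.

- The map $\theta\mapsto q_\theta(x)$ is $\alpha$-Lipschitz.
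- If $x\in J$, then $q_\theta(x)\in J$, by convexity.
- If $x\notin J$, then $\eta\operatorname{dist}(x,I)\ge2\delta$. The second term attains the maximum, so $q_\theta(x)$ does not depend on $\theta$.

Since $q_\theta(x)\in[\alpha/3,1-\alpha/3]$, the count chain has positive transition probabilities. The law of the model therefore converges in total variation to a stationary law $\nu_\theta$, and $R_t\to2\int(x-\theta)^2\,d\nu_\theta$.

Suppose this limit is less than $\delta^2/2$ at both $\theta_\pm=\frac12\pm\delta$. Chebyshev's inequality gives

$$
\nu_{\theta_+}\big((\tfrac12,\tfrac12+2\delta)\big)>\tfrac34,\qquad \nu_{\theta_-}\big((\tfrac12-2\delta,\tfrac12)\big)>\tfrac34. \tag{11}
$$

Both intervals lie in $J$. In particular, some count leads into $J$ with positive probability, so the chain returns to $J$ almost surely.

Let $\tilde f(\cdot\mid y)$ be the law of the first model in $J$ released once count $y$ has been seen. By the third property, $\tilde f$ does not depend on $\theta$. The chain watched only while it is in $J$ is thus generated by the single training rule $\tilde f$, and its stationary law is $\nu_\theta(\cdot\mid J)$.

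By (11), these laws at $\theta_+$ and $\theta_-$ are more than $1/2$ apart in total variation. Proposition 3.4 now gives

$$
\tfrac12\le C\Big(\frac{n\alpha\delta^2}{\eta}+\alpha\sqrt n\,\delta\Big)\le C\big(c_0+\sqrt{c_0}\big),
$$

which is false for small $c_0$. So one of the two targets has limiting risk at least $\delta^2/2$. ∎

## B Proofs & Results in Section 4

Notation in this appendix is independent of Appendix A. By (2), we may assume that $\alpha$ is smaller than a constant depending on $K$, and we use this freely.

Write $\theta=\theta^*$ and $X_t=\hat\theta_t$. Identify distributions with their first $d=K-1$ coordinates, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$. The loss is at most $K^2\|X_t-\theta\|^2$. Define

$$
N=\lceil1/\alpha\rceil,\qquad b=(300+20K)\log N,\qquad \rho=\sqrt{b/n},\qquad r=2000\,b\rho,
$$

$$
Q=\lceil100K\log N\rceil,\qquad h=20Qr,\qquad G=N^{18}\rho,\qquad G'=N^{20}\rho .
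$$

Then $h\le\sqrt N\rho$ and $h^2\le C_K\log^5(1/\alpha)/n$. The assumption on $n$ gives $KG'\le\tau$, so every point within $G'$ of $\theta$ is a distribution.

Let $Z_t=Y_t-q_t$. Conditionally on the past, Hoeffding's inequality gives $\mathbb P(\|Z_t\|>u\rho)\le2de^{-2bu^2}$. Hence, also conditionally,

$$
\mathbb P(\|Z_t\|>\rho)\le e^{-b},\qquad \mathbb E(\|Z_t\|-\rho)_+\le\rho e^{-b},\qquad \mathbb E\|Z_t\|^4\le(2\rho)^4. \tag{12}
$$

Points of $h\mathbb Z^d$ are *anchors*. For an anchor $x$ and a *label* $\lambda\in\{0,\dots,Q-1\}$, define the *codeword*

$$
c(x,\lambda)=x+20\lambda r\,e_1 .
$$

Distinct codewords are at least $20r$ apart. A corpus $Y$ within $r$ of a codeword $c$ therefore determines its anchor, its label and the *residual* $Y-c$. An anchor is *near* if it is within $3\rho/\alpha$ of $\theta$, and *good* if it is within $12h$. Good anchors are near.

### B.1 Audits

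An *audit* prescribes a first model for each starting anchor. It also prescribes a next model, possibly random, as a function of any corpus within $r$ of a codeword with nonzero label. It ends by releasing an anchor.

**Lemma B.1.** *In both cases of Theorem 4.1 there is an audit with the following property. Start it at a near anchor and run it without interruption, under any admissible weights. With conditional probability at least $1-N^6e^{-b}$:*

- *it ends at a good anchor within $N^5$ generations;*
- *every corpus it receives is within $r$ of a codeword with nonzero label;*
- *all its models and corpora are within $G/2$ of $\theta$.*

*Proof for $K\ge3$.* All released models will be codewords. For $j=1,\dots,d-1$ in turn, we run a routine that brings coordinates $j$ and $j+1$ of the anchor $x$ within $12h$ of the target and leaves its other coordinates unchanged.

Let $\Delta_i=2^i\cdot8h$, and let $i^*$ be the first index with $\alpha\Delta_{i^*}\ge24\rho$. Then $1\le i^*\le\log_2N$. Choose $D\in[100b\rho/\alpha,\,200b\rho/\alpha)$ such that $D/h$ is a power of two. Note that $\Delta_{i^*}\le D\le Nh/200$.

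The routine has phases $i=0,\dots,i^*$. The *tested* coordinate $k$ is $j$ in even phases and $j+1$ in odd phases. Call the other coordinate $k'$.

*Phases.* Phase $i$ begins by adding $\Delta_i/2$ to $x_k$. It then repeatedly tests the sign of $\theta_k-x_k$ and moves $x_k$ by $\Delta_i$ in the direction of the answer. The first time an answer differs from the preceding one, it moves by only $\Delta_i/2$ and ends. The label records $j$, $i$ and the preceding answer, if any. Fewer than $Q$ labels are needed, and we take them to be nonzero.

*Tests.* From each corpus, draw a bit $\xi\in\{-1,1\}$ whose mean is the $k$-th residual divided by $2\rho$, clipped to $[-1,1]$. In phase $i^*$ the answer is a single bit, and $x_{k'}$ is not touched.

In a phase $i<i^*$, let $w=D/(4\Delta_i)$, an integer between $1$ and $N$. The other coordinate stores a counter

$$
S=\big\lfloor (x_{k'}\bmod D)/\Delta_{i+1}\big\rfloor\in\{0,\dots,2w-1\}.
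$$

We change $S$ by moving $x_{k'}$ in multiples of $\Delta_{i+1}$, keeping $\lfloor x_{k'}/D\rfloor$ fixed. A test starts by setting $S=w$, and then adds successive bits to $S$. It answers $-$ when $S$ would reach $0$, and $+$ when $S$ would reach $2w$.

*Accuracy and duration of a test.* For now, suppose that the audit is told the preceding codeword. During a test the released coordinate $X_k$ is constant. So the mean residual $\mu=\alpha_t(\theta_k-X_k)$ keeps one sign, say $\mu\ge0$. By monotonicity of clipping and (12),

$$
\mathbb E[\xi\mid\text{past}]\ge\frac{\min\{\mu,\rho\}}{2\rho}-e^{-b}. \tag{13}
$$

In a phase $i<i^*$, the expected increment of $S^2$ is therefore at least $1-4we^{-b}\ge1/2$. From any state, the expected remaining duration is at most $8w^2$. By iterating Markov's inequality, the test lasts more than $N^3$ generations with probability at most $e^{-b}$.

Suppose further that $\theta_k-x_k\ge\Delta_i/4$. Since $|X_k-x_k|\le h$, we have $\mu\ge\alpha\Delta_i/8$. In phase $i^*$ this is at least $3\rho$, so the answer is correct whenever $\|Z_t\|\le\rho$. In earlier phases, (13) is at least $\beta=\alpha\Delta_i/(50\rho)$. Then $e^{-2\beta S}$ is a supermartingale, and the probability of a wrong answer is at most

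$$
e^{-2\beta w}=e^{-\alpha D/(100\rho)}\le e^{-b}.
$$

Say that a test *fails* if it lasts more than $N^3$ generations, or answers wrongly when $|\theta_k-x_k|\ge\Delta_i/4$.

*Correctness when no test fails.* Phase $i$ ends midway between two points that are $\Delta_i$ apart, with answer $+$ at the lower one and $-$ at the upper one. Its output $o_i$ thus satisfies $|o_i-\theta_k|<\frac34\Delta_i$. Also, $o_i$ is congruent modulo $\Delta_i$ to the value of $x_k$ before the phase.

Phase $i+1$ changes this coordinate only by multiples of $\Delta_{i+2}$. Hence $o_{i+2}\equiv o_i\pmod{\Delta_{i+2}}$. But

$$
|o_{i+2}-o_i|<\tfrac34(\Delta_i+\Delta_{i+2})<\Delta_{i+2},
$$

so $o_{i+2}=o_i$. The last phase uses no counter. The two coordinates therefore end at $o_0$ and $o_1$, both within $\frac34\Delta_1=12h$ of the target.

*Decoding.* Until a test fails, the counter coordinate stays within $2D$ of the target and the tested coordinate stays within $3D$. All released codewords are then within $4D$ of $\theta$. If $\|Z_t\|\le\rho$, the next corpus is within $8\alpha D+\rho\le r$ of the released codeword. So the audit recovers that codeword without being told.

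Each phase uses at most $N$ tests, and there are at most $N^2$ tests in all. A union bound gives total failure probability at most $(2N^2+N^5)e^{-b}$. ∎

*Proof for $K=2$ and $\eta\le\alpha^{20}$.* Let $m=\lfloor1/\alpha\rfloor$, $P=N^8$ and $B=mP^2$. For the starting anchor $x=zh$, write

$$
k=\lfloor z/B\rfloor,\qquad \alpha(z-kB)=\sigma+\phi,\qquad \sigma=P\sigma_1+\sigma_0,
$$

where $\phi\in[0,1)$ and $\sigma_0,\sigma_1\in\{0,\dots,P-1\}$. Let $\tilde\phi$ be $\phi$ rounded down to a multiple of $1/N$.

To *send* an integer $a$ with label $\lambda$, release

$$
X=\frac{c((kB+a)h,\lambda)-(\alpha kB+\tilde\phi)h}{1-\alpha}.
$$

This requires knowing $k$ and $\tilde\phi$, but not $\sigma$. We will always have $0\le a+\sigma<B$, which implies $|X-\theta|\le G/3$. The next corpus is

$$
Y=c\big((kB+a+\sigma)h,\lambda\big)+\alpha(\theta-x)+\zeta+Z, \tag{14}
$$

where

$$
\zeta=(\phi-\tilde\phi)h+(\alpha_t-\alpha)(\theta-X),\qquad |\zeta|\le2\alpha h .
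$$

If $|Z|\le\rho$, the residual is at most $5\rho$. The next generation then learns $k$, $a+\sigma$, $\lambda$ and the residual.

A generation that knows one digit of $\sigma$ can pass on any register value $w\in\{0,\dots,P-1\}$:

- Knowing $\sigma_1$, it sends $a=P(w-\sigma_1)$ with label 1. Then $a+\sigma=Pw+\sigma_0$.
- Knowing $\sigma_0$, it sends $a=w-\sigma_0$ with label 2. Then $a+\sigma=P\sigma_1+w$.

In each case its successor learns $w$ and the other digit, so the process can continue.

We run it for $N^2$ generations. The register holds $\tilde\phi$, the residue $z\bmod3m$, the number of steps taken, and the running sum of the residuals, each rounded to a multiple of $\alpha h$. These take at most $N\cdot3N\cdot N^2\cdot N^3\le P$ values.

By the Azuma–Hoeffding inequality applied to the $nN^2$ tokens, the average of the noise terms has absolute value at most $\alpha h$, except with probability $e^{-b}$. Let $u$ be the integer nearest to the average rounded residual divided by $\alpha h$. Then (14) gives

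$$
|(z+u)h-\theta|\le4h,\qquad |\alpha u|\le\tfrac12 .
$$

It remains to release this anchor. Write $(z+u)\bmod3m=3i+i'$ with $i'\in\{0,1,2\}$, and send $a=iP^2$ with label $3+i'$. The next generation learns $k$, $\sigma$ and $(z+u)\bmod3m$. It also knows that

$$
\alpha(z+u-kB)\in[\sigma-\tfrac12,\ \sigma+\tfrac32].
$$

This leaves at most $2/\alpha+1\le3m$ consecutive candidates for $z+u$, so the residue determines it. The audit releases $(z+u)h$. The total failure probability is at most $(N^2+2)e^{-b}$. ∎

### B.2 Proof of Theorem 4.1

**The rule.** Let $p=N^{-130}$ and $\varepsilon=pN^{-20d}$. Each generation tosses an independent coin, which shows *wake* with probability $\varepsilon$, *restart* with probability $p$, and is otherwise blank. Given the corpus $Y$, the rule acts as follows.

1. If $Y$ is within $2\rho$ of an anchor $x$, say that it *rests* at $x$. On wake, start an audit at $x$. Otherwise release $x$.
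2. If $Y$ does not rest and the coin shows restart, start an audit at an anchor chosen uniformly among those within $G'$ of $Y$.
3. In the remaining cases, release the audit's prescription for $Y$.

The rule releases $Y$ itself if the instruction is undefined, is not a distribution, or is farther than $G$ from $Y$. For a restart, this last limit is $2G'$. These exceptions never affect the successful audits considered below. The rule uses only $Y$ and fresh randomness.

**A moment bound.** We always have

$$
\|Y_{t+1}-\theta\|\le(1-\alpha)\|Y_t-\theta\|+\|X_t-Y_t\|+\|Z_{t+1}\|, \tag{15}
$$

and $\|X_t-Y_t\|\le2G'$. By Minkowski's inequality and (12), for all large $t$,

$$
\mathbb E\|Y_t-\theta\|^4\le(N^{22}\rho)^4,\qquad \mathbb E\|X_t-\theta\|^4\le(N^{22}\rho)^4. \tag{16}
$$

**Recovery.** We claim that if $\|Y_s-\theta\|\le N^{50}\rho$, then a good anchor is released within the next $N^{21}$ generations with conditional probability at least $\varepsilon/4$.

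Call a time $t$ *promising* if $\|Y_t-\theta\|\le G'/2$ and $Y_t$ either does not rest or rests at a near anchor. At such a time, an audit starts at a near anchor with probability at least $\varepsilon$. In the resting case this is the probability of wake. In the other case, a restart chooses among at most $N^{20d}$ anchors, at least one of which is near. The audit then runs uninterrupted and succeeds with probability at least $1/2$, by Lemma B.1.

It therefore suffices to show that a promising time occurs within $N^2+N^{20}+1$ generations with probability at least $1/2$. With that probability, all coins in this period are blank and all noise terms are at most $\rho$. On this event the jumps in (15) are at most $G$, so $\|Y_t-\theta\|\le G'/2$ from time $s+N^2$ on.

After that, consider two consecutive times that are not promising. The corpora rest at anchors $x$ and $x'$, and

$$
\|x'-x-\alpha_t(\theta-x)\|\le3\rho<\alpha_t\|\theta-x\|.
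$$

Hence $x'\ne x$, which forces $\alpha_t\|\theta-x\|\ge h-3\rho$. It follows that

$$
\|x'-\theta\|\le(1-\alpha_t)\|x-\theta\|+3\rho\le\|x-\theta\|-\rho .
$$

This cannot happen $N^{20}$ times in a row, which proves the claim.

**The model is almost always a good anchor.** Fix a large $t$. Consider the preceding window of $H=N^{22}/\varepsilon$ generations, divided into $N/\varepsilon$ blocks of length $N^{21}$. We exclude the following events in this window.

| Event | Probability at most |
|---|---|
| The first corpus is farther than $N^{50}\rho$ from $\theta$ | $N^{-112}$, by (16) |
| Some noise term exceeds $\rho$ | $He^{-b}$ |
| Every block starts within $N^{50}\rho$ of $\theta$, but no good anchor is released | $(1-\varepsilon/4)^{N/\varepsilon}\le e^{-N/4}$ |
| A restart coin follows a wake coin within $N^5$ generations | $H\varepsilon N^5p=N^{-103}$ |
| An audit started at a near anchor fails without being interrupted | $HN^6e^{-b}$ |
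| A wake coin occurs in the last $N^5+1$ generations | $2N^5\varepsilon$ |

These probabilities sum to at most $N^{-88}$.

Outside the first two events, (15) keeps every corpus in the window within $N^{50}\rho$ of $\theta$. Outside the third as well, a good anchor $x$ is released. The next corpus rests at $x$, because $2\alpha\cdot12h+\rho\le2\rho$. So the model remains $x$ until a wake coin starts an audit. Outside the last three events, every such audit is uninterrupted, ends at a good anchor, and is finished by time $t$. Thus $X_t$ is a good anchor with probability at least $1-N^{-88}$.

By Cauchy–Schwarz and (16), for all large $t$,

$$
R_t\le K^2\Big[(12h)^2+(N^{22}\rho)^2N^{-44}\Big]\le C_K\,\frac{\log^5(1/\alpha)}{n}.
$$

This bound is uniform over the targets and the admissible weights. ∎
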